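# A Simpler Proof for Fair Influence Maximization with Concave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Influence Maximization asks for seeds in a social network whose influence is well shared among demographic groups. The recent algorithm FIM-SPACE solves a continuous relaxation of this problem for general concave fairness functions, within a factor $1-1/e$ and an additive error $\varepsilon$. Its analysis uses eight lemmas on estimation errors, a smoothness bound for the objective, and an imported potential argument.

We give a short, self-contained proof of the same theorem. When the momentum parameter is set to zero, the estimated fairness weights can only decrease, whatever samples are drawn. The sampling variance and the discretization error are then both telescoping sums. The resulting running time is also better: it does not involve the second moment of the size of reverse reachable sets, and its worst case is smaller by a factor $n$, the number of nodes.

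## 1 Introduction

In *Influence Maximization* (IM), one chooses $B$ seeds in a network so that a random cascade started from them reaches as many nodes as possible (Kempe et al., 2003). An optimal choice may neglect entire communities. One remedy is to score each group by a concave function $\phi$ of the fraction of its members that are reached (Rahmattalabi et al., 2021; Wang et al., 2024). This complicates sampling. Reverse reachable sets (Borgs et al., 2014) estimate each fraction without bias, but applying $\phi$ to the estimate introduces one. Rui et al. (2023) overcome this for power functions.

For general $\phi$, Anonymous (2026) introduced a continuous objective $\Phi$ and the algorithm FIM-SPACE. Their main theorem states that, for some choice of the number of iterations $T$, the momenta $\alpha_t$ and the batch sizes $\beta_t$, the output $\mathbf x_T$ satisfies

$$\mathbb E[\Phi(\mathbf x_T)]\ge\left(1-\tfrac1e\right)\Phi(\mathbf x^*)-\varepsilon \tag{1}$$

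and is computed in time $O(W)$, where

$$W=\frac{1}{\varepsilon^2}\,r^2\lambda B^2\sum_{C\in\mathcal C}|C|^2\left(\Lambda\Omega_\phi^2+\lambda^2L_\phi^2\right).$$

Here $\mathbf x^*$ is an optimum and $\mathcal C$ is the set of $r$ groups. The parameters $\lambda$ and $\Lambda$ bound the first two moments of the size of a reverse reachable set, while $\Omega_\phi$ and $L_\phi$ bound the slope and the curvature of $\phi$. We ask how much of the machinery behind this theorem is needed.

**Our Results.** We prove the theorem for the same algorithm, the same fairness functions and the same cost model. The proof consists of one variance estimate, used twice, and the elementary continuous greedy recursion. The only outside result it invokes is linear-time selection. The leading term of our time bound is $O(r\lambda^2B^2n^2(\Omega_\phi+L_\phi)^2/\varepsilon^2)$, which is $O(W/\lambda)$ and does not contain $\Lambda$.

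**Our Technical Contribution.** The only earlier proof that we know of is the original one. It takes $\alpha_t=1/t$ in the estimators of Cutkosky & Orabona (2019) and Jiang et al. (2024). The estimated utilities can then move both up and down. The proof derives two error recurrences, solves each by induction, and separately bounds how much the first estimator fluctuates, since this feeds into the second. It then bounds the Lipschitz constant of $\nabla\Phi$ in order to apply a lemma of Lian et al. (2024).

We take $\alpha_t=0$ and a large first batch. This gives the known SARAH/SPIDER estimator, whose error is a sum of orthogonal martingale increments (Nguyen et al., 2017; Fang et al., 2018). Estimators of this kind were combined with continuous greedy by Hassani et al. (2020) and Lian et al. (2024), and were nested for composed objectives by Zhang & Xiao (2021). Assembling those analyses would avoid the inductions. It would still require Euclidean Lipschitz estimates for the sampled values, for the sampled gradients and for $\nabla\Phi$. The last two are where $\Lambda$ enters the original proof.

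Our observation is that at zero momentum *the estimated utilities are monotone in every run*. Hence every per-sample quantity that the algorithm tracks is monotone too, including those that contain the estimated weights. After scaling, each one moves through $[0,1]$ in steps of at most $B/T$, so its squared steps sum to at most $B/T$. This single fact controls both levels of the composition. Monotonicity matters here, since the step bound alone gives $B^2/T$ and would cost an extra factor $B$ in the running time. Likewise, the true gradient decreases along the run, so the discretization errors telescope, as for Riemann sums of a monotone function. No smoothness constant for $\Phi$ is needed.

The remaining ingredients are standard, and we prove them where they are used. The greedy recursion goes back to Calinescu et al. (2011) and Bian et al. (2017). Versions with inexact gradients appear in Mokhtari et al. (2020) and Lee et al. (2022). From Anonymous (2026) we keep the elementary bound on a difference of products, and the splitting of the gradient error into a sampling part and a weight part.

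**Roadmap.** Section 2 defines the problem. Section 3 recalls the algorithm and states the theorem, and Section 4 discusses its scope. Appendix A contains the complete proof.

## 2 Preliminary Definitions

Let $H=(V,E,p)$ be a graph on $n$ nodes with edge probabilities $p$. Let $\mathcal C$ be a partition of $V$ into $r$ non-empty groups, and let $B\in\{1,\dots,n\}$. To draw a *reverse reachable (RR) set* $R\sim\mathcal R_{H,C}$, keep each edge $e$ independently with probability $p(e)$, pick a uniform root in $C$, and collect the nodes that can reach the root. Put

$$\lambda=\max_{C}\mathbb E_{R\sim\mathcal R_{H,C}}|R|,\qquad \Lambda=\max_C\mathbb E_{R\sim\mathcal R_{H,C}}|R|^2,\qquad \pi_{i,C}=\Pr_{R\sim\mathcal R_{H,C}}(i\in R).$$

Then $1\le\lambda\le n$, $\lambda^2\le\Lambda$, and $\sum_i\pi_{i,C}\le\lambda$.

For $U\subseteq V$ and $\mathbf x\in[0,1]^V$, write $q_U(\mathbf x)=\prod_{j\in U}(1-\mathbf x[j])$. The *utility* of group $C$ and its partial derivatives are

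$$\upsilon_C(\mathbf x)=\mathbb E_{R\sim\mathcal R_{H,C}}[1-q_R(\mathbf x)],\qquad \partial_i\upsilon_C(\mathbf x)=\mathbb E_{R\sim\mathcal R_{H,C}}\big[\mathbb 1_{i\in R}\,q_{R\setminus\{i\}}(\mathbf x)\big]\in[0,\pi_{i,C}]. \tag{2}$$

A fairness function $\phi:[0,1]\to\mathbb R_{\ge0}$ is *feasible* if it is concave, strictly increasing and twice differentiable. Let $\Omega_\phi=\max\phi'$, let $L_\phi$ be the Lipschitz constant of $\phi'$, and put $K=\Omega_\phi+L_\phi$. We assume $K<\infty$, since otherwise $W$ is infinite. The task is to maximize

$$\Phi(\mathbf x)=\sum_{C\in\mathcal C}|C|\,\phi(\upsilon_C(\mathbf x))\qquad\text{over}\qquad\mathcal X=\Big\{\mathbf x\in[0,1]^V:\sum_i\mathbf x[i]\le B\Big\}.$$

Vector inequalities are coordinatewise, $\vee$ is the coordinatewise maximum, and $\|\cdot\|$ is the Euclidean norm. We use the monotonicity and DR-submodularity of $\Phi$, observed by Anonymous (2026), in the following form. The proof is in Appendix A.1.

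**Lemma 1.** *If $\mathbf x\le\mathbf y$ in $[0,1]^V$, then $\nabla\Phi(\mathbf x)\ge\nabla\Phi(\mathbf y)\ge\mathbf 0$ and*

$$\langle\nabla\Phi(\mathbf y),\mathbf y-\mathbf x\rangle\le\Phi(\mathbf y)-\Phi(\mathbf x)\le\langle\nabla\Phi(\mathbf x),\mathbf y-\mathbf x\rangle .$$

In particular $\Phi$ is non-decreasing, so we can fix a maximizer $\mathbf x^*$ with $\sum_i\mathbf x^*[i]=B$.

We measure time as in the original proof. Drawing an RR set $R$ costs $O(|R|)$, arithmetic operations and evaluations of $\phi'$ cost $O(1)$, and running times are taken in expectation.

## 3 FIM-SPACE

Algorithm 1 is the algorithm of Anonymous (2026), with its intermediate variables eliminated. It maintains estimates $u_C^t$ of $\upsilon_C(\mathbf x_t)$, weights $w_C^t$, and an estimate $\mathbf v_t$ of $\nabla\Phi(\mathbf x_t)$. At iteration $t$ it evaluates the following functions of an RR set:

$$c^t(R)=1-q_R(\mathbf x_t),\qquad h^t_{i,C}(R)=w_C^t\,\mathbb 1_{i\in R}\,q_{R\setminus\{i\}}(\mathbf x_t).$$

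We write $\mathcal A[f]$ for the average of $f$ over a batch $\mathcal A$, and $[y]_0^1$ for the point of $[0,1]$ nearest to $y$. Every estimate and every function with time index $-1$ is zero.

> **Algorithm 1** FIM-SPACE
>
> Set $\mathbf x_0=\mathbf 0$. For $t=0,\dots,T-1$, perform the following steps, each for all $C\in\mathcal C$ and $i\in V$.
>
> 1. Draw a fresh batch $\mathbf R_C^t$ of $\beta_t$ independent sets from $\mathcal R_{H,C}$.
> 2. $u_C^t\leftarrow\mathbf R_C^t[c^t]+(1-\alpha_t)\big(u_C^{t-1}-\mathbf R_C^t[c^{t-1}]\big)$ and $w_C^t\leftarrow\phi'([u_C^t]_0^1)$.
> 3. Draw a fresh batch $\mathcal S_C^t$ of $\beta_t$ independent sets from $\mathcal R_{H,C}$.
> 4. $\mathbf v_t[i]\leftarrow\sum_C|C|\,\mathcal S_C^t[h_{i,C}^t]+(1-\alpha_t)\big(\mathbf v_{t-1}[i]-\sum_C|C|\,\mathcal S_C^t[h_{i,C}^{t-1}]\big)$.
> 5. Let $\mathbf z_t\in\{0,1\}^V$ indicate the $B$ largest entries of $\mathbf v_t$, and set $\mathbf x_{t+1}\leftarrow\mathbf x_t+\mathbf z_t/T$.
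>
> Return $\mathbf x_T$.

The output is the average of the $\mathbf z_t$, so it lies in $\mathcal X$. For positive integers $T$ and $\beta$, we use the schedule

$$\alpha_t=0\ \ (t\ge0),\qquad\beta_0=\beta T,\qquad\beta_t=\beta\ \ (t\ge1). \tag{3}$$

Any two values of $\Phi$ differ by at most $n\Omega_\phi$. If $\varepsilon>n\Omega_\phi$, every point therefore satisfies (1), so we assume $0<\varepsilon\le n\Omega_\phi$.

**Theorem 1.** *Let $\phi$ be feasible, and run* FIM-SPACE *with schedule (3) and*

$$T=\left\lceil\frac{2n\lambda\Omega_\phi}{\varepsilon}\right\rceil,\qquad\beta=\left\lceil\frac{64\,\lambda B^2n^2K^2}{\varepsilon^2\,T}\right\rceil .$$

*Then (1) holds, and the running time is*

$$O\!\left(\frac{r\lambda^2B^2n^2K^2}{\varepsilon^2}+\frac{\lambda n^2\Omega_\phi}{\varepsilon}\right). \tag{4}$$

*The first term is at most $2W/\lambda$, and it dominates the second once $\varepsilon\le r\lambda B^2K$. The time is then $O(W/\lambda)$, and in particular $O(W)$.*

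The second term in (4) is no loss relative to the original theorem. Its proof also ends with a term of order $1/\varepsilon$, which is dropped for sufficiently small $\varepsilon$ (Anonymous, 2026, Appendix B.2). That term is $LB\beta_tr\lambda/\varepsilon$, with a smoothness constant $L\ge n\lambda\Omega_\phi$ and batches satisfying $\beta_tr\lambda\ge n\log n$. It is thus at least $B\log n$ times our second term. So (4) is $O(W)$ for every $\varepsilon$ at which the original analysis gives $O(W)$.

The proof first bounds the error of tracking any monotone sequence (Lemma 2). Applying this to $c^t$ and to $h^t_{i,C}$ bounds the gradient error (Lemma 3), and the greedy recursion turns that into an approximation guarantee (Proposition 1). The details are in Appendix A.2.

Substituting $\lambda\le n$ and $\varepsilon\le n\Omega_\phi$ in (4) improves the original worst-case bound by a factor $rn$.

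**Corollary 1** (Worst case)**.** *With the parameters of Theorem 1,* FIM-SPACE *achieves (1) in time $O(rn^4B^2(\Omega_\phi^2+L_\phi^2)/\varepsilon^2)$.*

## 4 Limitations and Future Directions

The original theorem asserts that suitable parameters exist, and ours differ from those in its proof. We do not analyze the schedule $\alpha_t=1/t$ with batches of equal size, under which the estimates need not be monotone. We have not compared the two schedules experimentally.

Three limitations are shared with the original result. Setting the parameters requires $\lambda$, or an upper bound on it. The cost model does not charge for edges that are examined while drawing an RR set but add no node to it. Finally, functions with unbounded derivative, such as $u^{0.1}$, are not covered. It would be interesting to know whether monotonicity also helps for those functions.

## A Omitted Proofs

### A.1 Proof of Lemma 1

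We have $\partial_i\Phi=\sum_C|C|\,\phi'(\upsilon_C)\,\partial_i\upsilon_C$. By (2), and because $\phi$ is increasing and concave, both $\phi'(\upsilon_C(\mathbf x))$ and $\partial_i\upsilon_C(\mathbf x)$ are non-negative and non-increasing in $\mathbf x$. This gives the first claim. The second follows from the mean value theorem on the segment from $\mathbf x$ to $\mathbf y$. ∎

### A.2 Full Proof of Theorem 1

Throughout, the algorithm uses schedule (3), and $\sigma^2=2B/(\beta T)$. Once a group $C$ is fixed, $\bar f$ denotes the mean of $f(R)$ over a fresh $R\sim\mathcal R_{H,C}$, with the possibly random function $f$ held fixed. The symbol $\mathbb E$ without a subscript averages over the run.

**Lemma 2** (Monotone Tracking)**.** *Let $f_0,\dots,f_t$ be random functions from RR sets to $[0,1]$, and let $f_{-1}=0$. Let $\mathcal A_0,\dots,\mathcal A_t$ be successive fresh batches from $\mathcal R_{H,C}$, where $\mathcal A_s$ has size $\beta_s$ and is drawn after $f_0,\dots,f_s$ are determined. Suppose that, in every run:*

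- *for each $R$, the sequence $f_0(R),\dots,f_t(R)$ is monotone, with steps of size at most $B/T$;*
- *all the $f_s$ vanish outside a fixed family of RR sets of probability $\pi$.*

*Then $Y=\sum_{s=0}^t\mathcal A_s[f_s-f_{s-1}]$ satisfies $\mathbb E[(Y-\bar f_t)^2]\le\pi\sigma^2$.*

*Proof.* Put $d_s=f_s-f_{s-1}$, so that $Y-\bar f_t=\sum_{s=0}^t(\mathcal A_s[d_s]-\bar d_s)$. Given everything that precedes $\mathcal A_s$, the term of index $s$ has mean zero and variance at most $\overline{d_s^2}/\beta_s$. The terms are therefore orthogonal, and

$$\mathbb E[(Y-\bar f_t)^2]\le\mathbb E\,\mathbb E_{R\sim\mathcal R_{H,C}}\Big[\sum_{s=0}^t\frac{d_s(R)^2}{\beta_s}\Big].$$

The inner sum vanishes outside the given family. Inside it, monotonicity gives $\sum_{s=1}^t|d_s(R)|=|f_t(R)-f_0(R)|\le1$, so

$$\sum_{s=0}^t\frac{d_s(R)^2}{\beta_s}\le\frac1{\beta T}+\frac{B}{\beta T}\sum_{s=1}^t|d_s(R)|\le\sigma^2. \qquad ∎$$

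We now apply this lemma at both levels of the composition.

**Lemma 3** (Gradient Error)**.** *For $0\le t<T$, we have $\mathbb E\|\mathbf v_t-\nabla\Phi(\mathbf x_t)\|\le2nK\sigma\sqrt\lambda$.*

*Proof.* With zero momentum, steps 2 and 4 unroll to

$$u_C^t=\sum_{s=0}^t\mathbf R_C^s[c^s-c^{s-1}],\qquad\mathbf v_t=\sum_C|C|\,\mathbf y_C,\quad\text{where }\ \mathbf y_C[i]=\sum_{s=0}^t\mathcal S_C^s[h^s_{i,C}-h^{s-1}_{i,C}].$$

Each increment $\mathbf x_s-\mathbf x_{s-1}$ is non-negative with coordinate sum $B/T$, and all partial derivatives of $q_U$ lie in $[-1,0]$. Hence, for all $U\subseteq V$ and $s\ge1$,

$$0\le q_U(\mathbf x_{s-1})-q_U(\mathbf x_s)\le B/T. \tag{5}$$

Fix a group $C$. By (5), $c^s(R)$ is non-decreasing in $s$ with steps at most $B/T$. Also, $c^s$ is determined before $\mathbf R_C^s$ is drawn, and its mean is $\upsilon_C(\mathbf x_s)$. Lemma 2 with $\pi=1$ gives

$$\mathbb E\big[(u_C^t-\upsilon_C(\mathbf x_t))^2\big]\le\sigma^2. \tag{6}$$

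The increments of $u_C^s$ are averages of numbers in $[0,B/T]$. So $w_C^s\in[0,\Omega_\phi]$ is non-increasing, with steps at most $L_\phi B/T$. Together with (5), this shows that the product $h_{i,C}^s(R)\in[0,\Omega_\phi]$ is non-increasing, with steps at most $(L_\phi+\Omega_\phi)B/T=KB/T$. It vanishes unless $i\in R$, it is determined before $\mathcal S_C^s$ is drawn, and by (2) its mean is $w_C^s\,\partial_i\upsilon_C(\mathbf x_s)$. Applying Lemma 2 to $h^s_{i,C}/K$ and summing over $i$ gives

$$\mathbb E\big\|\mathbf y_C-w_C^t\nabla\upsilon_C(\mathbf x_t)\big\|^2\le K^2\sigma^2\sum_i\pi_{i,C}\le K^2\sigma^2\lambda. \tag{7}$$

By (2), $\|\nabla\upsilon_C(\mathbf x_t)\|^2\le\sum_i\pi_{i,C}^2\le\lambda$. Clipping does not move $u_C^t$ away from $\upsilon_C(\mathbf x_t)\in[0,1]$, so

$$\big\|\mathbf y_C-\phi'(\upsilon_C(\mathbf x_t))\nabla\upsilon_C(\mathbf x_t)\big\|\le\big\|\mathbf y_C-w_C^t\nabla\upsilon_C(\mathbf x_t)\big\|+L_\phi\sqrt\lambda\,\big|u_C^t-\upsilon_C(\mathbf x_t)\big|.$$

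By (6), (7) and Jensen's inequality, the right side has expectation at most $2K\sigma\sqrt\lambda$. Multiplying by $|C|$ and summing over the groups proves the claim. ∎

**Proposition 1** (Approximation Guarantee)**.** *For all positive integers $T$ and $\beta$,*

$$\mathbb E[\Phi(\mathbf x_T)]\ge\Big(1-\frac1e\Big)\Phi(\mathbf x^*)-\frac{n\lambda\Omega_\phi}{T}-4nBK\sqrt{\frac{\lambda}{\beta T}} .$$

*Proof.* Write $\mathbf g_t=\nabla\Phi(\mathbf x_t)$ and $D_t=\Phi(\mathbf x^*)-\Phi(\mathbf x_t)$. By Lemma 1, $D_t\le\Phi(\mathbf x^*\vee\mathbf x_t)-\Phi(\mathbf x_t)\le\langle\mathbf g_t,\mathbf x^*\rangle$. The choice of $\mathbf z_t$ gives $\langle\mathbf v_t,\mathbf x^*-\mathbf z_t\rangle\le0$. Therefore

$$D_t\le\langle\mathbf g_{t+1},\mathbf z_t\rangle+\langle\mathbf g_t-\mathbf g_{t+1},\mathbf z_t\rangle+\langle\mathbf g_t-\mathbf v_t,\mathbf x^*-\mathbf z_t\rangle .$$

The first term is at most $T(D_t-D_{t+1})$, by Lemma 1. The second is at most $\|\mathbf g_t\|_1-\|\mathbf g_{t+1}\|_1$, because $\mathbf g_t\ge\mathbf g_{t+1}\ge\mathbf 0$. The third is at most $\sqrt{2B}\,\|\mathbf g_t-\mathbf v_t\|$, because $\|\mathbf x^*-\mathbf z_t\|^2\le\|\mathbf x^*-\mathbf z_t\|_1\le2B$. Rearranging,

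$$D_{t+1}\le\Big(1-\frac1T\Big)D_t+\frac{\|\mathbf g_t\|_1-\|\mathbf g_{t+1}\|_1}{T}+\frac{\sqrt{2B}}{T}\|\mathbf g_t-\mathbf v_t\| .$$

The last two terms are non-negative, $(1-1/T)^T\le1/e$, and $0\le D_0\le\Phi(\mathbf x^*)$. Unrolling and telescoping thus gives

$$D_T\le\frac{\Phi(\mathbf x^*)}{e}+\frac{\|\mathbf g_0\|_1}{T}+\frac{\sqrt{2B}}{T}\sum_{t=0}^{T-1}\|\mathbf g_t-\mathbf v_t\| .$$

By (2), $\|\mathbf g_0\|_1\le n\lambda\Omega_\phi$. By Lemma 3, the last term has expectation at most $\sqrt{2B}\cdot2nK\sigma\sqrt\lambda=4nBK\sqrt{\lambda/(\beta T)}$. ∎

*Proof of Theorem 1.* The chosen $T$ and $\beta$ make each error term of Proposition 1 at most $\varepsilon/2$. This proves (1).

The run draws at most $4\beta T$ RR sets per group. Each set $R$ is processed in time $O(|R|)$, since it affects only the coordinates $i\in R$ and $q_{R\setminus\{i\}}(\mathbf x_t)=q_R(\mathbf x_t)/(1-\mathbf x_t[i])$. The division is valid because $\mathbf x_t[i]\le t/T<1$. The rest of an iteration takes time $O(n)$, since $r\le n$ and the $B$ largest of $n$ numbers can be found in time $O(n)$ (Blum et al., 1973). The expected total is $O(r\lambda\beta T+nT)$.

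From $\varepsilon\le n\Omega_\phi$ and $\lambda\ge1$ we get

$$T\le\frac{3n\lambda\Omega_\phi}{\varepsilon}\le\frac{3\lambda n^2K^2}{\varepsilon^2},\qquad\beta T\le\frac{64\lambda B^2n^2K^2}{\varepsilon^2}+T\le\frac{67\lambda B^2n^2K^2}{\varepsilon^2},$$

which gives (4). Its first term is at most $2W/\lambda$, because $n^2\le r\sum_C|C|^2$ and $\lambda^2K^2\le2(\Lambda\Omega_\phi^2+\lambda^2L_\phi^2)$. Finally, the ratio of the second term to the first is $\varepsilon\Omega_\phi/(r\lambda B^2K^2)$, which is at most $1$ when $\varepsilon\le r\lambda B^2K$. ∎
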